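# 61%-Effective Policies for General Production-Distribution Networks with High-Volume Stochastic Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** An arbitrary acyclic production-distribution network is considered, with joint setup costs, integer leadtimes, and backlogged random demands whose fluctuations are of square-root order. We construct policies that fix all replenishment dates in advance and let only the quantities respond to demand. The dates come from the deterministic lot-sizing problem, and the safety stocks from the stochastic problem without setup costs. If both problems are solved nearly optimally, the effectiveness against all policies is at least $(\sqrt5-1)/2-O(\lambda^{-1/8})$, where $\lambda$ is the demand volume. The policy is therefore 61%-effective in any given network once the volume is large enough. The constant $(\sqrt5-1)/2$ is the best possible for policies that fix, and pay for, their dates in advance. For submodular setup costs, a power-of-two calendar is 54%-effective at high volume.

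(*Multi-Echelon Inventory*; *Setup Costs*; *Power-of-Two Policies*; *Worst Case Analysis*)

## 1. Introduction

The guarantees of deterministic lot-sizing theory do not depend on the shape of the network. With constant demands and no backlogging, a power-of-two policy is 98%-effective in every acyclic network, even with submodular joint setup costs (Roundy 1985, 1986, Federgruen et al. 1992). With backlogging, the same figure is known for one-warehouse, serial and assembly systems (Mitchell 1987, Atkins and Sun 1995, Sun and Atkins 1997).

Chen (1999) described a comparable theory for random demand as the goal of the field. He obtained a 94%-effective policy for two stages in series, with continuous quantities and no leadtime at the upper stage. For distribution systems he suggested borrowing structure from the deterministic solution, but gave no guarantee. This raises a question about the deterministic theory as a whole: how good are its schedules when demand is random and the network is arbitrary?

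We answer this question for high-volume demand. The network may have any number of stages and end items, with shared components and parallel routes. The setup cost may be any nondecreasing function of the set of items replenished together. Backlog penalties may differ across end items, and demands may be dependent across items and over time. There are three main results.

1. The dates of the deterministic solution, combined with the safety stocks of the solution without setup costs, give a policy whose asymptotic cost is at most the golden ratio, $1.618\ldots$, times the optimum (Theorem 3).
2. No way of fixing and paying for the dates in advance has a better worst case, even with one warehouse, identical retailers and Poisson demand (Theorem 6).
3. For submodular setup costs, a power-of-two calendar obtained from a convex program has an asymptotic ratio below 1.85 (Theorem 4).

Two limitations should be kept in mind. First, the guarantees contain an error term that vanishes as the volume grows. It depends on the network and the costs, though not on the leadtimes. Both cycle stocks and safety stocks are typically of order $\sqrt\lambda$, so neither disappears in the limit. Second, the construction takes as input a nearly optimal policy for the network without setup costs. Such policies are classical for serial and assembly systems (Clark and Scarf 1960, Rosling 1989). Theorem 5 supplies one, under Poisson demand, for a class that includes all trees. We make no claim about running times.

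Earlier guarantees against all policies concern particular topologies. Hu and Yang (2014) and Zhu et al. (2021) give parameter-dependent bounds for serial and distribution systems. Hu (2026a) proves a tight ratio of $\sqrt2$ for echelon $(R,nQ)$ policies with two stages in series. Hu (2026b) obtains the ratios 5/2 and 93/19 for one-warehouse systems, under a common backlog penalty and further conditions. Hu's bounds, unlike ours, hold at every volume. Chu and Shen (2010) study power-of-two intervals under random demand, but compare with the best policy of that class. We know of no earlier constant guarantee, asymptotic or otherwise, for general stochastic networks with setup costs.

Several ideas used here have a history. Zheng (1992) bounds the optimal single-stage cost by the sum of the newsvendor and EOQ costs, and Rao (2003) bounds the loss from fixed intervals at a single stage. Matching units with customers goes back at least to Axsäter (1990). Separating fast replenishment cycles from slow random fluctuations is familiar from heavy-traffic analysis (Reiman et al. 1999). The step on which our lower bound rests is different: pieces of the sample path of any policy can be rescaled and reassembled into a deterministic schedule with the same leadtimes.

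Section 2 sets up the model. Section 3 proves the lower bound. Section 4 constructs the policies, and §5 derives their effectiveness. Section 6 treats the problem without setup costs. Section 7 shows that the golden ratio cannot be improved.

## 2. Preliminaries

### 2.1. Model and Notation

The network is a finite acyclic directed multigraph with node set $V$. One unit of item $v$ requires $r_{uv}$ units of item $u$, where $r_{uv}$ is the number of arcs from $u$ to $v$. Nodes without predecessors draw on an unlimited outside supply. Nodes without successors form the set $J$ of end items. A *release* at $v$ withdraws the inputs at once and delivers the output $L_v$ time units later. Each $L_v$ is a nonnegative integer, which covers rational leadtimes after a change of time unit.

The cumulative demand $N_j(t)$ for end item $j$ is nondecreasing and integer-valued, with $N_j(0)=0$. Its nominal rate is $\lambda\mu_j$, where $\mu_j>0$ is fixed and $\lambda\ge1$ is the *volume*. Until §6 we assume only that, for a constant $\sigma$,

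$$E\,|N_j(t+s)-N_j(t)-\lambda\mu_js|\le\sigma\sqrt{\lambda s}\qquad(s,t\ge0).\tag{1}$$

Poisson demands satisfy (1). So do correlated compound Poisson demands with a fixed order-size distribution of finite variance. All processes are right-continuous, vanish at negative times, and are adapted to a given filtration, which may include forecasts.

A *plan* is a real-valued process $A=(A_v)$ of cumulative releases. Its inventory levels are

$$I_u(t)=A_u(t-L_u)-\sum_v r_{uv}A_v(t)\quad(u\notin J),\qquad I_j(t)=A_j(t-L_j)-N_j(t)\quad(j\in J).\tag{2}$$

It is *feasible at* $t$ if $I_u(t)\ge0$ for all $u\notin J$. A *policy* is a nondecreasing, integer-valued plan that is feasible at all times.

Let $H_v>0$ be the holding cost rates and $p_j>0$ the backlog penalties. The echelon rates $h_v=H_v-\sum_u r_{uv}H_u$ are nonnegative. Inventory costs accrue at rate

$$G(I)=\sum_{u\notin J}H_uI_u+\sum_{j\in J}\left(H_jI_j^++p_jI_j^-\right).$$

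Stock in transit is not charged. When exactly the nodes in $S$ make releases at some instant, a setup cost $K(S)$ is paid. We assume that $K$ is nondecreasing, $K(\emptyset)=0$, and $K(\{v\})>0$ for some $v$.

The *cost* of a policy is the upper limit, as $T\to\infty$, of its expected inventory and setup costs on $[0,T]$ divided by $T$. The *inventory cost* of a plan is defined in the same way, without setups. Let $C^*$ be the infimum of the cost over all policies, and $C_0$ the infimum of the inventory cost. Thus $C_0$ is the optimal cost of the system without setup costs. It is finite, as making to order shows. The *effectiveness* of a policy is $C^*$ divided by its cost.

The letter $c$ denotes a finite positive constant that may change from line to line. It may depend on the network, the costs, the $\mu_j$ and $\sigma$. It never depends on $\lambda$, and until §6 it does not depend on the leadtimes. Note that $G$ is convex, positively homogeneous and Lipschitz, and that $|I|\le cG(I)$ for feasible $I$.

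### 2.2. Calendars and Routes

Let $\mathcal P_j$ be the set of directed paths ending at $j\in J$, including the trivial path $(j)$. These paths correspond one-to-one to the units in the bill of materials of one unit of $j$. For such a path $P$, define

- $v(P)$ = its first node, and $j(P)$ = its last node;
- $P'$ = the path left when the first node is deleted;
- $\ell_P$ = the sum of the leadtimes of its nodes;
- $h_P=h_{v(P)}$.

Then $\sum_{P\in\mathcal P_j}h_P=H_j$. The flow rate at $v$ is $\lambda_v=\lambda\sum_{P:v(P)=v}\mu_{j(P)}$, and $\lambda_u=\sum_v r_{uv}\lambda_v$ for $u\notin J$.

A *calendar* $\mathcal C$ assigns to each node a locally finite set of *dates* on the real line. We require these sets to have a common integer period and to contain the integers. Let $k(\mathcal C)$ be the setup cost per unit of time when every date is used. The calendar has *mesh* $W$ if $1/W$ is an integer and every multiple of $W$ is a date of every node. The intervals $[iW,(i+1)W)$ are then called *blocks*. Every leadtime is a whole number of blocks.

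A *route* for end item $j$ is a vector $(t_P)_{P\in\mathcal P_j}$ such that $t_P-\ell_P$ is a date of $v(P)$, and $t_P\le t_{P'}$ for $P\ne(j)$. Unit $P$ is released at time $t_P-\ell_P$ and waits $t_{P'}-t_P$ before it is used. The end item is ready at time $t_j=t_{(j)}$. Serving a demand that occurs at time $t$ by this route costs

$$\sum_{P\ne(j)}H_{v(P)}(t_{P'}-t_P)+H_j(t-t_j)^++p_j(t_j-t)^+=\sum_Ph_P(t-t_P)+(p_j+H_j)(t_j-t)^+.\tag{3}$$

Let $\gamma_j(t)$ be the minimum of (3) over all routes, and let $q(\mathcal C)$ be the time average of $\sum_j\mu_j\gamma_j(t)$. With constant demand rates, the calendar costs $k(\mathcal C)+\lambda q(\mathcal C)$. The deterministic lot-sizing problem is

$$D=\inf_{\mathcal C}\{k(\mathcal C)+\lambda q(\mathcal C)\}.$$

**Lemma 1.** *Let the calendar have mesh $W$.*

(a) *Suppose $t\in[iW,(i+1)W]$. Projecting each $t_P$ of a route onto this interval gives a route and does not increase (3).*

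(b) *The function $\gamma_j$ vanishes at the multiples of $W$ and has Lipschitz constant at most $p_j+H_j$.*

*Proof.* Projection preserves order. A time that is moved becomes a multiple of $W$, and remains one when $\ell_P$ is subtracted. Each term on the left of (3) is a rate times the length of an interval, and projection replaces that interval by its intersection with the block. This proves (a). For (b), take every $t_P=t$ when $t$ is a multiple of $W$, and note that (3) has slope $H_j$ or $-p_j$ in $t$. □

Giving every node the multiples of $1/\lceil\sqrt\lambda\,\rceil$ shows that $D\le c\sqrt\lambda$.

### 2.3. Existing Results

For a set function $F$ with $F(\emptyset)=0$ and a vector $x\ge0$, let $\hat F(x)=\int_0^\infty F(\{v:x_v>s\})\,ds$. Two known facts will be used for power-of-two calendars.

**(F1)** $\hat F$ is positively homogeneous, and linear on each cone of vectors with a given weak ordering of the coordinates. If $F$ is submodular, then $\hat F$ is convex (Lovász 1983).

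**(F2)** Let $U$ be uniform on $[0,1)$. Round $T>0$ to the number $\tilde T\in[T/\sqrt2,\sqrt2\,T)$ of the form $2^{n+U}$, with $n$ an integer. This map is nondecreasing, and $E[\tilde T/T]=E[T/\tilde T]=\rho$, where $\rho=1/(\sqrt2\ln2)$ (Roundy 1986, Teo and Bertsimas 2001).

## 3. Lower Bound

### 3.1. From a Policy to a Calendar

**Lemma 2.** *Let a policy have finite cost $C$ and inventory cost $X$. Let $M\le M'$ be positive integers and $\theta=M/M'$. Then*

$$\theta D\le C-(1-\theta^2)X+c\left(\sqrt{\lambda/M}+M\right).$$

*Proof.* Put $W=1/M$ and $\ell=\max_P\ell_P$, and fix an integer $n>\ell$. Let $X_n$ and $Y_n$ be the expected inventory and setup costs of the policy on $[0,n]$, divided by $n$.

On each sample path, give node $v$ its actual release times in $[0,n)$ together with the multiples of $W$, and repeat these dates with period $n$. The result is a random calendar $\mathcal D$ of mesh $W$, and

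$$E\,k(\mathcal D)\le Y_n+MK(V).\tag{4}$$

Next we bound $q(\mathcal D)$. Since $C$ is finite, every customer is eventually served, almost surely. Serve the customers of each end item in order of arrival, and trace the physical units that go into each sale. Take a customer who arrives in $(iW,(i+1)W]\subset(\ell,n]$. Let $t_P$ be the release time of this customer's unit $P$, plus $\ell_P$.

Projecting these times onto $[iW,(i+1)W]$ gives a route of $\mathcal D$. By the left side of (3), its cost is at most what the policy pays during $[0,n]$ for this customer and these units. Different customers use different units. Hence, with $\gamma_j$ computed for $\mathcal D$,

$$\sum_j\int_{(\ell,n]}\gamma_j\,dN_j\le\int_0^nG(I(t))\,dt.$$

By Lemma 1(b) and integration by parts,

$$\left|\int_{(iW,(i+1)W]}\gamma_j(t)\,\big(dN_j(t)-\lambda\mu_j\,dt\big)\right|\le(p_j+H_j)\int_0^W|N_j(iW+s)-N_j(iW)-\lambda\mu_js|\,ds.$$

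This holds on every sample path, so the dependence of $\gamma_j$ on demand does no harm. Sum over the blocks, use (1), and use $\gamma_j\le c$ on $[0,\ell]$. We obtain

$$\lambda E\,q(\mathcal D)\le X_n+c\sqrt{\lambda W}+c\lambda\ell/n.\tag{5}$$

Now we change the time scale without changing the leadtimes. For $b=0,\dots,M-1$, define a calendar $\mathcal D^b$ as follows. For every integer $a$, fill $[a,a+1)$ with $M'$ copies of the block $[a+bW,a+(b+1)W)$ of $\mathcal D$, each shrunk to length $1/M'$.

Consider a demand in the $b$th block of some unit interval. By Lemma 1(a), and because the $\ell_P$ are integers, it has an optimal route whose release dates all lie in the closed $b$th blocks of unit intervals. Each of the $M'$ shrunken copies of that route is a route of $\mathcal D^b$, and costs $\theta$ times as much. Therefore

$$D\le\frac1M\sum_b\left[k(\mathcal D^b)+\lambda q(\mathcal D^b)\right]\le\frac{k(\mathcal D)}{\theta}+\theta\lambda q(\mathcal D).$$

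Multiply by $\theta$, take expectations, and apply (4) and (5). Write $Y_n+\theta^2X_n=(X_n+Y_n)-(1-\theta^2)X_n$. The lemma follows on letting $n\to\infty$ along a sequence with $X_n\to X$. □

**Theorem 1.** *For every $\theta\in[0,1]$,*

$$C^*\ge(1-\theta^2)C_0+\theta D-c\lambda^{1/3}.$$

*In particular, with $\alpha=(\sqrt5-1)/2$,*

$$C^*\ge\alpha(C_0+D)-c\lambda^{1/3}.$$

*Proof.* The case $\theta=0$ is trivial. Otherwise take $M=\lceil\lambda^{1/3}\rceil$ and $M'=\lceil M/\theta\rceil$, so that $\theta-1/M\le M/M'\le\theta$. Apply Lemma 2, with $X\ge C_0$ and $D/M\le c\lambda^{1/6}$. The second statement holds because $1-\alpha^2=\alpha$. □

### 3.2. A Bound on the Deterministic Cost

For a vector $T=(T_v)$ of positive intervals, let $T_P$ be the largest $T_v$ on the path $P$. Define

$$\psi_j(x)=\frac{p_jx}{p_j+x},\qquad \underline q(T)=\frac12\sum_j\mu_j\int_0^\infty\psi_j\Big(\sum_{P\in\mathcal P_j:\,T_P>s}h_P\Big)\,ds,\qquad \underline k(T)=\hat K\big((1/T_v)_{v\in V}\big).$$

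For a single end item, the next bound is essentially that of Atkins and Sun (1995) and Sun and Atkins (1997).

**Lemma 3.** *If each node $v$ has $1/T_v$ dates per unit of time in $\mathcal C$, then $q(\mathcal C)\ge\underline q(T)$. If $K$ is submodular, then also $k(\mathcal C)\ge\underline k(T)$.*

*Proof.* The second claim holds because $\hat K$ is subadditive, by (F1). For the first, fix $j$ and drop it from $p$, $H$ and $\psi$. Let $t$ be uniform over a period of the calendar, and choose an optimal route for $t$.

For each $P$, let $P^*$ be a terminal part of $P$ that begins at a node with interval $T_P$. Set $Y_P=t-t_{P^*}$, so that $t-t_j\le Y_P\le t-t_P$. Since $t-Y_P-\ell_{P^*}$ is a date of that node, $Y_P$ has a density bounded by $1/T_P$. Its quantile function $y_P$ therefore makes $y_P(u)-T_Pu$ nondecreasing. The quantile function $x$ of $t-t_j$ satisfies $x\le y_P$.

Take any functions $\pi_P\ge0$ on $[0,1]$ with $\sum_P\pi_P\le p+H$. The right side of (3) gives

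$$E\gamma_j(t)\ge\int_0^1\Big[\sum_Ph_Py_P+(p+H)x^-\Big]du\ge\sum_P\int_0^1(h_P-\pi_P)\,y_P\,du.$$

Number the paths $1,2,\dots$ in decreasing order of $T_P$, and let $S_i$ be the sum of the first $i$ weights $h_P$. Put

$$\Lambda_i(u)=\min\{pu,\,S_i(1-u)\},\qquad \Pi_i(u)=S_i+\Lambda_i'(u)=(p+S_i)\,\mathbf 1\{u<S_i/(p+S_i)\}.$$

Both are nondecreasing in $i$, so we may choose $\pi_i=\Pi_i-\Pi_{i-1}$. The function $\Lambda_i-\Lambda_{i-1}$ is nonnegative, vanishes at 0 and 1, and has derivative $\pi_i-h_i$. Integrating by parts,

$$\int_0^1(h_i-\pi_i)\,y_i\,du=\int_0^1(\Lambda_i-\Lambda_{i-1})\,dy_i\ge T_i\int_0^1(\Lambda_i-\Lambda_{i-1})\,du=\frac{T_i}2\,[\psi(S_i)-\psi(S_{i-1})].$$

Multiplying by $\mu_j$ and summing over $i$ and $j$ gives $\underline q(T)$. □

Take $v$ with $K(\{v\})>0$, and an end item $j$ reachable from $v$. Then $k(\mathcal C)\ge K(\{v\})/T_v$ and $\underline q(T)\ge\mu_j\psi_j(H_v)T_v/2$. Consequently, whether or not $K$ is submodular,

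$$D\ge\sqrt\lambda/c.\tag{6}$$

## 4. A Class of Calendar Policies

We now construct a policy that costs about $C_0+D$. We superpose a deterministic schedule on a policy that ignores setups. The sum is only a plan, since it may call for negative releases, so we first show how to follow a plan.

### 4.1. Tracking a Plan

Suppose each node has a set of dates, and let $Z$ be a plan such that $Z_v$ changes only at the dates of $v$. The *tracking policy* $\hat A$ acts at each date $t\ge0$ of $v$. It releases as many whole units as the inputs on hand permit, without raising $\hat A_v(t)$ above $Z_v(t)$. If $\hat A_v$ is already above the target, it releases nothing. Nodes that share a date act in a fixed order, with predecessors first.

Define the *drawdown* $e_v(t)=\sup_{s\le t}Z_v(s)-Z_v(t)$ and the *shortfall* $f_v(t)=(Z_v(t)-\hat A_v(t))^+$.

**Lemma 4.** *At all times, $|\hat A_v-Z_v|\le e_v+f_v$. The shortfall $f_v$ changes only at the dates of $v$. If $t$ is such a date and $Z$ is feasible at $t$, then*

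$$f_v(t)\le1+\sum_{u:\,r_{uv}>0}\Big[f_u(t-L_u)+\sum_wr_{uw}e_w(t)\Big].\tag{7}$$

*Proof.* We have $\hat A_v(t)\le\sup_{s\le t}Z_v(s)$, which gives the first claim. The second is clear. If $f_v(t)\ge1$ at a date, then some input $u$ has run out:

$$\hat A_u(t-L_u)-\sum_wr_{uw}\hat A_w(t)<r_{uv}.$$

Combining this with $Z_u(t-L_u)\ge\sum_wr_{uw}Z_w(t)$ gives

$$\sum_wr_{uw}\,[Z_w(t)-\hat A_w(t)]<r_{uv}+f_u(t-L_u).$$

The term $w=v$ equals $r_{uv}f_v(t)$, and every other term is at least $-r_{uw}e_w(t)$. □

### 4.2. The Policy and Its Cost

The policy has three ingredients: a calendar $\mathcal C$ of mesh $W$, a policy $A$ that is run only on paper, and a positive integer $m$.

The calendar provides the cycle stocks. For each $j$ and each demand time $\tau$, choose an optimal route $(t_P(\tau))$ inside the closure of the block of $\tau$, breaking ties in a fixed way. For $t$ in a block $B$, let

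$$\beta_v(t)=\lambda\sum_{P:\,v(P)=v}\mu_{j(P)}\,\big|\{\tau\in B+\ell_P:\ t_P(\tau)-\ell_P\le t\}\big|,$$

where $|\cdot|$ is Lebesgue measure. Thus $0\le\beta_v\le\lambda_vW$. Within a block, $\beta_v$ is nondecreasing and changes only at the dates of $v$.

The policy $A$ provides the safety stocks, through its moving average

$$\bar A_v(t)=\frac1{mW}\int_0^{mW}[A_v(t-s)+\lambda_vs]\,ds.$$

The *calendar policy* $(\mathcal C,A,m)$ tracks the plan

$$Z_v(t)=\bar A_v(iW)+\beta_v(t),\qquad iW\le t<(i+1)W,\quad i\ge0.$$

**Theorem 2.** *If $A$ has inventory cost $X<\infty$, then the calendar policy $(\mathcal C,A,m)$ costs at most*

$$X+k(\mathcal C)+\lambda q(\mathcal C)+c\left(X/m+\sqrt{\lambda mW}+1\right),$$

*even if it is charged for every date of $\mathcal C$.*

*Proof.* Setups cost at most $k(\mathcal C)$ per unit of time. Expected costs on bounded intervals are finite, so only large $t$ need be considered. Let $t\in[iW,(i+1)W)$.

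We first bound the inventory cost of $Z$. By (2), its inventory levels are $\bar I(iW)+I^d(t)+\varepsilon(t)$. Here $\bar I(iW)$ is the average of the inventory levels of $A$ over the preceding $m$ blocks,

$$I^d_u(t)=\beta_u(t-L_u)-\sum_vr_{uv}\beta_v(t),\qquad I^d_j(t)=\beta_j(t-L_j)-\lambda\mu_j(t-iW),$$

$\varepsilon_u=0$ for $u\notin J$, and

$$\varepsilon_j(t)=\frac1{mW}\int_0^{mW}\big[N_j(iW-s)+\lambda\mu_j(t-iW+s)-N_j(t)\big]\,ds.$$

The level $I^d_u(t)$ is the amount waiting at $u$ when constant demand is served along the chosen routes. It is nonnegative, so $Z$ is feasible. Similarly, $I^d_j(t)$ is the amount of finished stock waiting less the amount of demand waiting. By (3), the time average of $G(I^d)$ is at most $\lambda q(\mathcal C)$.

By (1), $E|\varepsilon_j(t)|\le\sigma\sqrt{\lambda(m+1)W}$. By convexity, the long-run average of $EG(\bar I(iW))$ is at most $X$. Since $G$ is subadditive, the inventory cost of $Z$ is at most $X+\lambda q(\mathcal C)+c\sqrt{\lambda mW}$.

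Next consider the drawdown. The function $\bar A_v$ is nondecreasing, so $Z_v\le\bar A_v((i-1)W)+\lambda_vW$ at all times before $iW$. Throughout block $i$, therefore,

$$e_v(t)\le\big[\lambda_vW-\bar A_v(iW)+\bar A_v((i-1)W)\big]^+\le\delta_v(i),$$

where

$$\delta_v(i)=\frac1{mW}\int_{(i-1)W}^{iW}|A_v(x)-A_v(x-mW)-\lambda_vmW|\,dx.$$

Solve (2) for $A$, working from the end items upward. This expresses $A_v(x)$ as $\sum_{P:v(P)=v}N_{j(P)}(x+\ell_P)$ plus a sum of at most $c$ inventory levels of $A$, each taken at a fixed shift of $x$. By (1) and $|I|\le cG(I)$, the long-run average of $E\delta_v(i)$ is at most $c(X+\sqrt{\lambda mW})/m$.

Finally, let $F_v(i)$ be the largest shortfall at $v$ in block $i$. Each block begins with a date, so (7) gives

$$F_v(i)\le1+\sum_{u:\,r_{uv}>0}\Big[F_u(i-L_u/W)+\sum_wr_{uw}\delta_w(i)\Big].$$

By induction from the top of the network, the long-run average of $EF_v(i)$ is at most $c+c(X+\sqrt{\lambda mW})/m$. By Lemma 4, the same holds for $E|\hat A_v-Z_v|$. The theorem follows because $G$ is Lipschitz. □

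## 5. 61%-Effective Policies

In this section, $A$ is any policy with inventory cost at most $C_0+c\lambda^{1/3}$, and $m=\lceil\lambda^{1/8}\rceil$.

Take a calendar whose deterministic cost is at most $D+c\lambda^{1/3}$. Add the multiples of $W=1/\lceil\lambda^{3/8}\rceil$ to the dates of every node, and call the result $\mathcal C$.

**Theorem 3.** *The effectiveness of $(\mathcal C,A,m)$ is at least $(\sqrt5-1)/2-c\lambda^{-1/8}$.*

*Proof.* The added dates raise $k$ by at most $K(V)/W$ and do not raise $q$. By Theorem 2 and (6), the policy costs at most

$$(1+c\lambda^{-1/8})\,C_0+D+c\lambda^{3/8}\le(1+c\lambda^{-1/8})(C_0+D).$$

By Theorem 1 and (6), $C^*\ge(\alpha-c\lambda^{-1/6})(C_0+D)$. □

A nearly optimal deterministic calendar may be irregular and hard to find. A simpler alternative is a *power-of-two calendar*. Its dates at $v$ are the multiples of $T_v=2^{-n_v}W$, where $1/W$ and the $n_v\ge0$ are integers. Such a calendar has $k=\underline k(T)$, because its sets of dates are nested. Define

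$$\kappa=\min\Big\{\frac32,\ 1+\max_j\frac{H_j}{p_j}\Big\}.$$

**Lemma 5.** *A power-of-two calendar satisfies $q\le\kappa\,\underline q(T)$.*

*Proof.* Fix $j$, and choose units in which $W=1$ and $p_j=1$. For $l\ge1$, let $\eta_l$ be the sum of $h_P$ over the paths in $\mathcal P_j$ with $T_P\ge2^{1-l}$. The $\eta_l$ are nondecreasing. Put $a_l=\eta_l/(1+\eta_l)$. We must show that

$$\int_0^1\gamma_j(t)\,dt\le\frac\kappa2\sum_l2^{-l}a_l.$$

For any $y\in[t,1]$, we obtain a route by letting $t_P$ be $y$ rounded down to a multiple of $T_P$. Let $b_l(y)$ be the $l$th binary digit of the fractional part of $y$. Then (3) gives

$$\gamma_j(t)\le y-t+\sum_l2^{-l}\eta_l\,b_l(y).\tag{8}$$

The choice $y=t$ gives the average $\frac12\sum_l2^{-l}\eta_l$. Since $\eta_l=(1+\eta_l)a_l$, this proves the bound with the factor $1+H_j/p_j$. It also proves the factor $3/2$ when all $\eta_l\le1/2$.

Suppose instead that all $\eta_l>1/2$. For $t>1/2$ use $y=1$. For $2^{-l-1}<t\le2^{-l}$ use the better of $y=1$ and $y=2^{-l}$. The saving relative to $y=1$ is

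$$\big(1-2^{-l}(1+\eta_l)\big)^+=(1+\eta_l)(1-a_l-2^{-l})^+\ge\tfrac32\,(1-a_l-2^{-l}).$$

Hence the average of the right side of (8) is at most

$$\frac12-\frac34\sum_{l\ge1}2^{-l}(1-a_l-2^{-l})=\frac34\sum_{l\ge1}2^{-l}a_l.$$

In the remaining case, $\eta_l\le1/2$ exactly for $l\le n$. Divide $[0,1]$ into $2^n$ equal parts, and apply the preceding rule, rescaled, in each part. Then $y-t$ and the terms $l>n$ of (8) average at most $\frac34\sum_{l>n}2^{-l}a_l$. Each of the first $n$ digits of $y$ equals one half of the time. So each term $l\le n$ averages $\frac12\,2^{-l}\eta_l\le\frac34\,2^{-l}a_l$. □

Now let $K$ be submodular, and solve

$$d=\min_{T>0}\ \{\underline k(T)+\underline q(T)\}.\tag{9}$$

Note that $\underline q=\hat\Psi$, where $\Psi(S)=\frac12\sum_j\mu_j\psi_j\big(\sum_{P\in\mathcal P_j,\,P\text{ meets }S}h_P\big)$ is submodular. By (F1), the program (9) is convex. Its minimum is attained. Indeed, a node with $K(\{v\})=0$ can be given the smallest of the other intervals, and the estimates preceding (6) confine the other intervals to a compact set.

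By (F1) and (F2), some value of $U$ rounds the minimizer to a vector $\tilde T$ with $\underline k(\tilde T)+\underline q(\tilde T)\le\rho d$. Thus $2\sqrt{\underline k(\tilde T)\,\underline q(\tilde T)}\le\rho d$. This product is invariant under scaling, so we may assume $\max_v\tilde T_v=1$. Let $\mathcal C_2$ be the power-of-two calendar with intervals $\tilde T_v/M$, where

$$M=\Big\lceil\sqrt{\kappa\lambda\,\underline q(\tilde T)/\underline k(\tilde T)}\,\Big\rceil.$$

**Theorem 4.** *If $K$ is submodular, the effectiveness of $(\mathcal C_2,A,m)$ is at least*

$$\frac{2}{1+\sqrt{1+4\kappa\rho^2}}-c\lambda^{-1/8}.$$

*The first term always exceeds $0.54$. It exceeds $0.59$ if $p_j\ge10H_j$ for all $j$.*

*Proof.* Lemma 3 and homogeneity give $D\ge d\sqrt\lambda$. By Lemma 5,

$$k(\mathcal C_2)+\lambda q(\mathcal C_2)\le M\underline k(\tilde T)+\kappa\lambda\,\underline q(\tilde T)/M\le\rho\sqrt\kappa\,D+c.$$

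The mesh $1/M$ is at most $c\lambda^{-1/2}$. By Theorem 2 and (6), the policy costs at most $(1+c\lambda^{-1/8})(C_0+\rho\sqrt\kappa\,D)$.

Let $x$ be the first term in the statement, so that $x=1-\kappa\rho^2x^2$. Theorem 1 with $\theta=\rho\sqrt\kappa\,x$ gives $C^*\ge x\,(C_0+\rho\sqrt\kappa\,D)-c\lambda^{1/3}$. Divide, and use (6) again. □

**Remarks.**

(1) For a particular system, $\theta$ in Theorem 1 can be optimized. For instance, the guarantee for the policy of Theorem 3 rises to 94% at high volume if either of $C_0$ and $D$ is at least 16 times the other.

(2) For constant demand, Lemmas 3 and 5 show that $\mathcal C_2$ costs at most $1.25D+c$ in any network with backlogging. Its dates are equally spaced, but its batches may vary. When both are held constant, Chen (1998) shows that 70% is the worst-case effectiveness in serial and distribution systems.

## 6. Networks Without Setup Costs

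From here on, the demands are independent Poisson processes whose future increments are independent of current information. Constants may now depend on the leadtimes. This section constructs the input $A$ for a broad class of networks. The method, which tracks the solution of a stochastic program, follows the treatment of assemble-to-order systems by Reiman et al. (2018).

Let $W=1/\lceil\lambda^{1/3}\rceil$, and call the multiples of $W/\lceil\lambda\rceil$ the *fine grid*. The next lemma is also needed in §7.

**Lemma 6.** *Suppose the dates of each block are chosen at its start from two fixed patterns. Each pattern gives every node a date at the start of the block, and leaves no gap longer than $c\lambda^{-1/2}$. Let $Z$ be a plan that is feasible for all large $t$, with $Z(0)$ deterministic. Suppose each $Z_v$ changes only at the dates of $v$, is nondecreasing within blocks, and satisfies*

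$$\|Z_v(t+s)-Z_v(t)-\lambda_vs\|_6\le c\sqrt{\lambda(1+s)}\qquad(s,t\ge0),\tag{10}$$

*where $\|\cdot\|_6$ is the $L^6$ norm. Then the inventory cost of the tracking policy exceeds that of $Z$ by at most $c\lambda^{1/3}$.*

*Proof.* For $t=iW+s$ with $0\le s<W$,

$$e_v(t)\le Z_v(t)^-+\sum_{n=0}^{i-1}\big[Z_v((i-n)W-)-Z_v(t)\big]^+.$$

By (10) and Fatou's lemma, the $n$th term has the form $(\xi-\lambda_v(nW+s))^+$ with $\|\xi\|_6\le c\sqrt{\lambda(1+n)}$. We use $E(\xi-a)^+\le\min\{\|\xi\|_6,\ \|\xi\|_6^6/a^5\}$. The terms with $n\ge1$ have total expectation at most $c\lambda^{-2}W^{-5}\sum_nn^{-2}\le c$. The same inequality shows that $EZ_v(t)^-\to0$. Including the term $n=0$, we have for large $t$

$$Ee_v(t)\le c\,\omega(s),\qquad\omega(s)=1+\sqrt\lambda\,(1+s\sqrt\lambda)^{-5}.$$

The last date of $v$ at or before $t$ is one of two deterministic times $iW+s'$. Both have $s-s'\le c\lambda^{-1/2}$, so $\omega(s')\le c\,\omega(s)$. Bound $f_v(t)$ by the sum of the right sides of (7) at these two times. Induction from the top of the network gives $Ef_v(t)\le c\,\omega(s)$ for large $t$. The average of $\omega$ over a block is at most $1+1/W$, and Lemma 4 completes the proof. □

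Call the network *leveled* if there are integers $\tau_v\ge0$ with $\tau_v=\tau_u+L_u$ on every arc $(u,v)$. Every network that is a tree, when directions and multiplicities are ignored, is leveled. So is every assemble-to-order system. For a leveled network, consider the finite-stage stochastic linear program

$$\begin{aligned}R=\min\ &E\,G(I)\\ \text{subject to }\ &I_u=y_u-\textstyle\sum_vr_{uv}y_v\ge0\quad(u\notin J),\\ &I_j=y_j-N_j(\tau_j+L_j)\quad(j\in J),\end{aligned}$$

where $y_v$ is a real function of the demand vectors $N(1),\dots,N(\tau_v)$.

**Theorem 5.** *In a leveled network with Poisson demands, $C_0\ge R$. The policy constructed below has inventory cost at most $R+c\lambda^{1/3}$, and can therefore serve as $A$ in Theorems 3 and 4.*

*Proof.* Take a policy $A$ with finite inventory cost and a time $t\ge0$. Put

$$y_v=A_v(t+\tau_v)-\sum_{P:\,v(P)=v}N_{j(P)}(t).$$

With demand counted from $t$, these variables produce the policy's inventory levels $I_v(t+\tau_v+L_v)$. Replace each $y_v$ by its conditional expectation given the increments $N(t+a)-N(t)$, $a=1,2,\dots$. The result depends only on the increments with $a\le\tau_v$, so it is feasible for the program. By Jensen's inequality the objective does not rise. Averaging over $t$ gives $C_0\ge R$.

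Next we bound an optimal solution. Let $\xi_j=N_j(\tau_j+L_j)-\lambda\mu_j(\tau_j+L_j)$ and

$$\tilde y_v=y_v-\lambda\sum_{P:\,v(P)=v}\mu_{j(P)}(\tau_v+\ell_P).$$

On the feasible set, $|\tilde y|\le c\,(G(I)+|\xi|)$ and $G(I)\le c\,(|\tilde y|+|\xi|)$. There are countably many scenarios, so a minimizing sequence has a pointwise convergent subsequence. Its limit is optimal by Fatou's lemma.

Fix a demand history up to an integer time $a$. Let $b$ be the largest $|\tilde y_u|$ with $\tau_u<a$, or zero if there is no such $u$. One feasible continuation sets $\tilde y_v=-b\nu_v$ whenever $\tau_v\ge a$, where $\nu_v$ counts the paths from $v$ to end items. The optimal continuation costs no more. Hence $|\tilde y_v|\le c\,(b+E[\,|\xi|\mid\text{history}])$ for $\tau_v=a$. By induction on $a$, $\|\tilde y_v\|_6\le c\sqrt\lambda$.

Now define a plan. If $iW\ge\tau_v$, let

$$Z_v(iW)=\sum_{P:\,v(P)=v}N_{j(P)}(iW-\tau_v)+y_v,$$

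with the optimal $y_v$ evaluated on the demand counted from $iW-\tau_v$. For earlier blocks, let $Z_v(iW)=\lambda\sum_{P:v(P)=v}\mu_{j(P)}(iW+\ell_P)$. Within block $i$, add $\lambda_v(t^--iW)$, where $t^-$ is the last fine-grid point at or before $t$.

At the start of every late block, each inventory level of $Z$ has the distribution it has in the program. Within a block only the end-item levels change, by at most $c\sqrt{\lambda W}$ in expectation. So $Z$ is eventually feasible and has inventory cost at most $R+c\lambda^{1/3}$. Poisson moment bounds and the bound on $\tilde y$ give (10). Track $Z$ on the fine grid and apply Lemma 6. □

## 7. One-Warehouse Multiretailer Systems

A *fixed-date policy* chooses in advance a locally finite set of dates for each node, periodic or not. It pays for all of these dates and releases at no other times. Its quantities are unrestricted. The guarantee of Theorem 3 is attained by a policy of this kind.

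**Theorem 6.** *For every $\epsilon>0$ there is a one-warehouse system with identical retailers, Poisson demands and additive setup costs in which, for all large $\lambda$, every fixed-date policy has effectiveness at most $(\sqrt5-1)/2+\epsilon$.*

The example uses a large safety stock that is rarely needed. A flexible policy lets that stock double as cycle stock, and ships more often on the rare occasions when it runs low. Hu (2026a) exploits a related effect with two stages in series. We also stagger the retailers, as in Chen and Samroengraja (2000).

*Proof.* There are $n\ge4$ retailers, each with demand rate $\lambda/n$, zero leadtime, setup cost $K_1=2\alpha^2n$ and penalty $p=e^{n^2/2}$. The warehouse, node 0, has leadtime 1 and no setup cost. All holding rates equal 1. Let $N$ be the total demand and $Y(t)=A_0(t-1)-N(t)$. Then

$$G(I(t))=Y(t)+(p+1)\sum_jI_j(t)^-,\qquad Y(t)\ge\sum_jI_j(t).\tag{11}$$

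Keep $W=1/\lceil\lambda^{1/3}\rceil$, and let $\zeta$ be a standard normal variable. We let $\lambda\to\infty$ first and then $n\to\infty$.

*Fixed dates.* Take a fixed-date policy with finite cost, and a block $[t_0,t_0+W)$ with $t_0\ge1$. Consider the event

$$\mathcal E=\big\{N(t_0)-N(t_0+W-1)\ge\lambda(1-W)+(n-1)\sqrt\lambda\,\big\}.$$

Let $p'=(p+1)\Pr(\mathcal E)$. As $\lambda\to\infty$, $p'$ tends to $(p+1)\Pr(\zeta\ge n-1)$, which tends to infinity with $n$. So we may assume $p'>1$.

For $t$ in the block, $\mathcal E$ is independent of $A_0(t-1)$ and of the demand outside $(t_0+W-1,t_0]$. Thus $EY(t)\ge E[Y(t)\mid\mathcal E]+(n-1)\sqrt\lambda$. Put $x_j(t)=E[I_j(t)\mid\mathcal E]$. By (11) and Jensen's inequality,

$$EG(I(t))\ge(n-1)\sqrt\lambda+\sum_j\big[x_j(t)^++(p'-1)\,x_j(t)^-\big].$$

The dates of retailer $j$ cut the block into pieces, and on each piece $x_j$ falls at rate $\lambda/n$. On a piece of length $T$, the bracket integrates to at least $(1-1/p')\lambda T^2/(2n)$. Moreover,

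$$K_1+(1-1/p')\frac{\lambda T^2}{2n}\ge2\alpha T\sqrt{(1-1/p')\lambda}.$$

Every piece but the first begins with a paid date. The cost of the policy is therefore at least

$$\big[n-1+2\alpha n\sqrt{1-1/p'}\,\big]\sqrt\lambda-nK_1/W.$$

After division by $\sqrt\lambda$, this tends to $(1+2\alpha)n+o(n)$.

*Flexible dates.* At the start of block $i$, observe $\xi_i=[N(iW)-N(iW-1)-\lambda]/\sqrt\lambda$, with $\xi_i=0$ if $iW<1$. The warehouse uses the fine grid. Every retailer has a date at $iW$, and its other dates in the block follow one of two patterns.

(i) If $\xi_i\le\sqrt n+1$, retailer $j$ has the dates congruent to $iW+jT/n$ modulo $T$, where $T=2(n-\sqrt n-1)/\sqrt\lambda$.

(ii) Otherwise, each retailer has a date every $\lambda^{-1/2}$ time units.

For $t$ in block $i$, let $t_v^+$ be the next date of node $v$ after $t$, and set

$$Z_0(t)=N(iW)+\lambda(1+t_0^+-iW)+(n+1)\sqrt\lambda,$$

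$$Z_j(t)=N_j(iW)+\frac\lambda n(t_j^+-iW)-\frac{\sqrt\lambda}{n}(\xi_i-n)^+.$$

This plan is feasible at $t\ge1$ provided that

$$\frac\lambda n\sum_j(t_j^+-t)-(\xi_i-n)^+\sqrt\lambda\le(n+1-\xi_i)\sqrt\lambda.$$

Under (i), the staggering keeps the first term at most $\lambda T(n+1)/(2n)\le(n-\sqrt n)\sqrt\lambda$. Under (ii), that term is at most $\sqrt\lambda$. The inequality holds in both cases. Condition (10) follows from Poisson moment bounds, so Lemma 6 applies.

Under the plan, $EY(t)\le(n+1)\sqrt\lambda+1$ and $\sum_jEI_j(t)^-\le\sqrt\lambda\,E(\xi_i-n)^++c\sqrt{\lambda W}$. Expected setup costs per unit of time are at most $nK_1\big[1/T+\sqrt\lambda\Pr(\xi_i>\sqrt n+1)+2/W\big]$. The $\xi_i$ have variance 1 and converge in distribution to $\zeta$. Hence (11) and Lemma 6 give

$$\limsup_{\lambda\to\infty}\frac{C^*}{\sqrt\lambda}\le n+1+(p+1)E(\zeta-n)^++\frac{\alpha^2n^2}{n-\sqrt n-1}+2\alpha^2n^2\Pr(\zeta>\sqrt n+1).$$

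Since $E(\zeta-n)^+\le e^{-n^2/2}$, the right side is $(1+\alpha^2)n+o(n)$.

As $n\to\infty$, the ratio of the two bounds tends to $(1+\alpha^2)/(1+2\alpha)=\alpha$. □

Theorems 3 and 6 together show that the worst-case price of fixing replenishment dates in advance is, at high volume, exactly the golden ratio. A guarantee of 94% or 98% for general stochastic networks would need dates that respond to demand.
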